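# A Short Proof of Strong Duality for Conic Mixed-Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morán, Dey and Vielma proved that the subadditive dual of a conic mixed-integer program is a strong dual when the program has a strictly feasible mixed-integer point. We give a short, self-contained proof of their theorem under the same hypothesis. The optimal dual function is given by one formula, and the only estimate it requires comes from the pigeonhole principle. Neither maximal lattice-free convex sets nor conic duality are used.

## 1 Introduction

A dual problem certifies bounds on the optimal value of a primal problem. It is called strong if it is finite exactly when the primal is finite, and the two optimal values then agree. For mixed-integer linear programs with rational data, a strong dual is obtained by optimizing over subadditive functions; see [6] for a survey. Morán, Dey and Vielma [9] extended this dual to conic mixed-integer programs and proved that it is strong whenever some mixed-integer point is strictly feasible.

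The proof in [9] has three stages. Lovász's theorem on maximal lattice-free convex sets [8] shows that the continuous relaxation of a finite primal is finite. Conic duality then shows that no right-hand side makes the primal unbounded. Finally, an optimal dual function is built from the value function, with three cases determined by the signs of the optimal values of the primal and its relaxation. Kocuk and Morán [7] later proved that feasibility of both the primal and the dual suffices for strong duality. Their proof applies the theorem of [9], and the extension to equality constraints in [2] applies theirs in turn. A different dual, without directional derivative constraints, is studied in [1].

Our proof has two steps. We first add to the primal one nonnegative integer variable, whose column is the slack of the strictly feasible point. Dirichlet's pigeonhole argument shows that, if this variable is expensive enough, the optimal value does not change. We then check that the value function of the enlarged problem is an optimal dual solution. This replaces all three stages above, and the continuous relaxation never appears.

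Both devices have precedents. Extending a value function by means of penalized variables is classical in the linear case [5, 6]. After a change of variables, our dual function has the same form as those in [9, Proposition 8], and a column in the interior of the cone is also added in [7]. Dirichlet's theorem is used in [3] to prove Lovász's theorem, and in [7] to study when the continuous relaxation is finite. Our contribution is to obtain the penalty directly from the pigeonhole argument, and to observe that this one estimate yields everything else.

Section 2 fixes the notation and states the theorem. Section 3 proves weak duality, and Section 4 proves the penalty estimate. Section 5 completes the proof, and Section 6 contains two consequences. Every result needed along the way is proved here.

## 2 Notation, definitions and main result

Fix $A\in\mathbb{R}^{m\times n}$ with columns $A^1,\dots,A^n$, and vectors $b\in\mathbb{R}^m$ and $c\in\mathbb{R}^n$. Let $K\subseteq\mathbb{R}^m$ be a full-dimensional, closed, pointed convex cone. As in [4], $u\succeq_K v$ means $u-v\in K$, and $u\succ_K v$ means $u-v\in\operatorname{int}(K)$. Such inequalities can be added, and $\succeq_K$ is preserved by nonnegative scaling.

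Write $n=n_1+n_2$, $\mathcal I=\{1,\dots,n_1\}$, $\mathcal C=\{n_1+1,\dots,n\}$ and $M=\mathbb{Z}^{n_1}\times\mathbb{R}^{n_2}$. The set $M$ is an additive group containing $\mathbb{Z}^n$. The primal problem is

$$
(\mathcal P)\qquad z^*=\inf\{c^tx:\ Ax\succeq_K b,\ x\in M\}.
$$

**Definition 1.** *A function $g$ on $\mathbb{R}^m$ is subadditive if $g(u+v)\le g(u)+g(v)$ for all $u,v$. It is nondecreasing with respect to $K$ if $g(u)\ge g(v)$ whenever $u\succeq_K v$.*

Let $\mathcal F$ be the set of functions $g:\mathbb{R}^m\to\mathbb{R}$ with both properties, and put $\bar g(u)=\limsup_{\delta\to0^+}g(\delta u)/\delta$. The subadditive dual is

$$
(\mathcal D)\quad\left\{
\begin{array}{rll}
\rho^*=\sup & g(b)\\
\text{s.t.} & g(A^i)=c_i,\quad g(-A^i)=-c_i, & i\in\mathcal I,\\
& \bar g(A^i)=c_i,\quad \bar g(-A^i)=-c_i, & i\in\mathcal C,\\
& g(0)=0,\quad g\in\mathcal F.
\end{array}\right.
$$

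We call a problem *finite* if it is feasible and its optimal value is a real number. The result to be proved is [9, Theorem 1]. The data need not be rational, and the infimum in $(\mathcal P)$ need not be attained.

**Theorem 1** (Strong duality [9]). *Suppose that $A\hat x\succ_K b$ for some $\hat x\in M$. Then:*

1. *$(\mathcal P)$ is finite if and only if $(\mathcal D)$ is finite.*
2. *If $(\mathcal P)$ is finite, then some feasible solution $g^*$ of $(\mathcal D)$ satisfies $g^*(b)=z^*$, and $\rho^*=z^*$.*

## 3 Weak duality

The argument in this section is the standard one; see [6] and [9, Proposition 1].

**Proposition 1** (Weak duality). *If $g$ is feasible for $(\mathcal D)$, then $g(Ax)\le c^tx$ for every $x\in M$. In particular, $g(b)\le c^tx$ for every $x$ feasible for $(\mathcal P)$.*

*Proof.* By subadditivity, it suffices to show that $g(x_iA^i)\le c_ix_i$ for each $i$. This holds if $x_i=0$, so assume $x_i\ne0$ and let $\sigma$ be its sign. For a positive integer $j$ and $\delta=|x_i|/j$, subadditivity gives

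$$
g(x_iA^i)\le j\,g(\delta\sigma A^i)=|x_i|\,\frac{g(\delta\sigma A^i)}{\delta}.
$$

If $i\in\mathcal I$, take $j=|x_i|$. If $i\in\mathcal C$, let $j\to\infty$. In both cases the dual constraints give the bound $|x_i|\sigma c_i=c_ix_i$.

The last assertion follows because $Ax\succeq_K b$ implies $g(b)\le g(Ax)$. □

## 4 Preliminary results for strong duality

### 4.1 Simultaneous approximation

**Lemma 1** (Dirichlet). *Let $Q$ be a positive integer and $N=Q^n$. For every $a\in\mathbb{R}^n$ there are $q\in\{1,\dots,N\}$ and $p\in\mathbb{Z}^n$ with $\|p-qa\|_\infty\le 1/Q$.*

*Proof.* Partition $[0,1)^n$ into $N$ half-open cubes of side $1/Q$. Two of the $N+1$ points $ja-\lfloor ja\rfloor$, $j=0,\dots,N$, lie in the same cube, say those with indices $j_1<j_2$. Take $q=j_2-j_1$ and $p=\lfloor j_2a\rfloor-\lfloor j_1a\rfloor$. □

### 4.2 An exact penalty for $(\mathcal P)$

Given $s\in\operatorname{int}(K)$, define for each $u\in\mathbb{R}^m$

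$$
X(u)=\{(x,k)\in M\times\mathbb{Z}_+:\ Ax+ks\succeq_K u\}.
$$

For a finite primal, we call $\lambda\in\mathbb{R}$ an *exact penalty for $s$* if

$$
c^tx+\lambda k\ge z^*\qquad\text{for all }(x,k)\in X(b). \tag{1}
$$

When $k=0$, the point $x$ is feasible for $(\mathcal P)$, so (1) only needs to be checked for $k\ge1$.

To find an exact penalty, we take a short step from $\hat x$ towards $x$, of a length that ends close to $M$. The nearby point of $M$ is feasible, so its cost is at least $z^*$. This limits how cheap $x$ can be.

**Proposition 2.** *Suppose that $(\mathcal P)$ is finite, and that $\hat x\in M$ satisfies $s:=A\hat x-b\in\operatorname{int}(K)$. Then there is an exact penalty for $s$.*

*Proof.* Since $s/2\in\operatorname{int}(K)$, there is a positive integer $Q$ such that

$$
\|w\|_\infty\le 1/Q\quad\Longrightarrow\quad \tfrac12s+Aw\succeq_K0\ \text{ and }\ c^tw\le1. \tag{2}
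$$

Put $N=Q^n$, $\gamma=c^t\hat x-z^*+1>0$ and $\lambda=4N\gamma$.

Let $(x,k)\in X(b)$ with $k\ge1$, and put $d=x-\hat x$. Then

$$
Ad=(Ax-b)-s\ \succeq_K\ -(k+1)s\ \succeq_K\ -2ks.
$$

Apply Lemma 1 to $a=d/(4Nk)$, and set $\theta=q/(4Nk)$. We obtain

$$
p=\theta d+w\in\mathbb{Z}^n,\qquad \|w\|_\infty\le\frac1Q,\qquad \frac1{4Nk}\le\theta\le\frac1{4k}.
$$

The point $\hat x+p$ lies in $M$. By the upper bound on $\theta$ and (2),

$$
A(\hat x+p)-b=s+\theta Ad+Aw\ \succeq_K\ (1-2k\theta)s+Aw\ \succeq_K\ \tfrac12s+Aw\ \succeq_K\ 0.
$$

So $\hat x+p$ is feasible for $(\mathcal P)$, and hence $z^*\le c^t\hat x+\theta c^td+1$. The lower bound on $\theta$ now gives $c^td\ge-\gamma/\theta\ge-\lambda k$. Therefore $c^tx+\lambda k\ge c^t\hat x\ge z^*$. □

## 5 Strong duality

### 5.1 An optimal solution of $(\mathcal D)$

**Proposition 3.** *Suppose that $(\mathcal P)$ is finite, $s\in\operatorname{int}(K)$, and $\lambda$ is an exact penalty for $s$. Then*

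$$
g^*(u)=\inf\{c^tx+\lambda k:\ (x,k)\in X(u)\}
$$

*is feasible for $(\mathcal D)$, and $g^*(b)=z^*$.*

*Proof.* For any $u$ and all large $k$ we have $s-u/k\in K$, that is, $(0,k)\in X(u)$. Thus $g^*$ takes values in $\mathbb{R}\cup\{-\infty\}$. It is subadditive because $X(u)+X(v)\subseteq X(u+v)$. It is nondecreasing because $u\succeq_K v$ implies $X(u)\subseteq X(v)$.

By (1), $g^*(b)\ge z^*$, and the pairs with $k=0$ give $g^*(b)\le z^*$. Hence, for every $u$,

$$
z^*=g^*(b)\le g^*(u)+g^*(b-u).
$$

This shows that $g^*(u)>-\infty$, so $g^*\in\mathcal F$. Taking $u=0$, it also shows that $g^*(0)\ge0$.

Now let $x\in M$. Since $(x,0)\in X(Ax)$ and $(-x,0)\in X(-Ax)$, we have $g^*(Ax)\le c^tx$ and $g^*(-Ax)\le -c^tx$. Consequently,

$$
0\le g^*(0)\le g^*(Ax)+g^*(-Ax)\le c^tx-c^tx=0.
$$

Equality holds throughout, so $g^*(Ax)=c^tx$ for all $x\in M$. In particular:

- $g^*(0)=0$;
- $g^*(\pm A^i)=\pm c_i$ for $i\in\mathcal I$;
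- $g^*(\pm\delta A^i)/\delta=\pm c_i$ for $i\in\mathcal C$ and every $\delta>0$.

These identities give all the remaining constraints of $(\mathcal D)$. □

### 5.2 Finiteness and equality of the optimal values

*Proof of Theorem 1.* Suppose that $(\mathcal P)$ is finite. Propositions 2 and 3 give a dual feasible $g^*$ with $g^*(b)=z^*$, and Proposition 1 gives $\rho^*\le z^*$. Hence $\rho^*=z^*$, and $(\mathcal D)$ is finite.

Conversely, suppose that $(\mathcal D)$ is finite, and let $g$ be one of its feasible solutions. The point $\hat x$ is feasible for $(\mathcal P)$, and Proposition 1 gives $g(b)\le z^*\le c^t\hat x$. Hence $(\mathcal P)$ is finite. □

## 6 Remarks

Strict feasibility was needed only to produce an exact penalty. Any dual feasible function also produces one, which gives a direct proof of [7, Theorem 3(i)].

**Corollary 1** (Kocuk and Morán [7]). *If $(\mathcal P)$ and $(\mathcal D)$ are both feasible, then $\rho^*=z^*$ and the supremum in $(\mathcal D)$ is attained.*

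*Proof.* Let $g$ be feasible for $(\mathcal D)$. By Proposition 1, $g(b)\le z^*$, so $(\mathcal P)$ is finite. Choose any $s\in\operatorname{int}(K)$ and put $\lambda=g(s)+z^*-g(b)$. If $(x,k)\in X(b)$ and $k\ge1$, then Proposition 1 gives $g(b)\le g(Ax+ks)\le c^tx+kg(s)$. Therefore

$$
c^tx+\lambda k\ge g(b)+k\,(z^*-g(b))\ge z^*.
$$

Thus $\lambda$ is an exact penalty for $s$, and Propositions 3 and 1 complete the proof. □

Finally, the appearance of Dirichlet's theorem is natural, since its qualitative form is a consequence of Theorem 1.

**Example 1.** Let $a\in\mathbb{R}^r$ and $\varepsilon>0$, and consider

$$
\inf\{-q:\ -\varepsilon\le p_i-qa_i\le\varepsilon\ \ (i=1,\dots,r),\ \ (q,p)\in\mathbb{Z}\times\mathbb{Z}^r\}.
$$

This is an instance of $(\mathcal P)$ with $K=\mathbb{R}^{2r}_+$, and the origin is strictly feasible. Suppose that no feasible point has $q\ge1$. Then the optimal value is $0$, so the dual is feasible by Theorem 1. The dual constraints do not involve $\varepsilon$, so by Proposition 1 the problem with $\varepsilon=1$ is bounded below. This is false, because $(q,\lfloor qa\rfloor)$ is feasible for that problem for every integer $q$. Hence there are an integer $q\ge1$ and $p\in\mathbb{Z}^r$ with $\|p-qa\|_\infty\le\varepsilon$.

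## References

[1] T. Ajayi, A. Gupte, A. Khademi, and A. Schaefer, *Superadditive duality and convex hulls for mixed-integer conic optimization*, preprint, Optimization Online, 2022.

[2] G. Angulo, B. Kocuk, and D. A. Morán R., *Generator subadditive functions for mixed-integer programs*, arXiv:2410.21467, 2024.

[3] A. Basu, M. Conforti, G. Cornuéjols, and G. Zambelli, *Maximal lattice-free convex sets in linear subspaces*, Mathematics of Operations Research **35** (2010), 704–720.

[4] A. Ben-Tal and A. Nemirovski, *Lectures on modern convex optimization*, SIAM, Philadelphia, 2001.

[5] C. E. Blair and R. G. Jeroslow, *The value function of a mixed integer program: I*, Discrete Mathematics **19** (1977), 121–138.

[6] M. Güzelsoy and T. K. Ralphs, *Duality for mixed-integer linear programs*, International Journal of Operations Research **4** (2007), 118–137.

[7] B. Kocuk and D. A. Morán R., *On subadditive duality for conic mixed-integer programs*, SIAM Journal on Optimization **29** (2019), 2320–2336. Statement numbers refer to arXiv:1808.10419.

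[8] L. Lovász, *Geometry of numbers and integer programming*, in Mathematical Programming: Recent Developments and Applications, 1989.

[9] D. A. Morán R., S. S. Dey, and J. P. Vielma, *A strong dual for conic mixed-integer programs*, SIAM Journal on Optimization **22** (2012), 1136–1150. Statement numbers and the description of the proof refer to the preprint of July 14, 2011.
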